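# Decentralized Constraint-Coupled Optimization With Arbitrary Private Costs: Canonical Correlations and Commute Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\sum_i(f_i(x_i)+g_i(x_i))+h(\sum_iA_ix_i)$ over a network of $n$ agents, where the public function $h$ has condition number $\kappa_h$. We ask how many communication rounds are needed when the private costs are arbitrary convex functions and only the largest canonical correlation $\varrho$ between complementary groups of agents is bounded. Let $\chi=1/(1-\varrho^2)$, and let $\tau_{\mathcal G}$ be the maximal commute time of the best reversible random walk on the network. We prove that the dual² function of Li and Lau, suitably weighted, has condition number at most $26\kappa_h\chi\tau_{\mathcal G}$, whatever the private costs. Hence $O(\sqrt{\kappa_h\chi\tau_{\mathcal G}}\log(1/\epsilon))$ rounds suffice for small $\epsilon$. For $\chi\gtrsim n$, we prove a lower bound for span algorithms that matches this within $O(\sqrt{\log n})$ on every graph, and within a constant on trees, grids and expanders. In this regime a three-dimensional grid is as fast as a complete graph, up to a constant. On a ring, exchanges between neighbors beat every emulation of a central server by a factor of order $\sqrt n$.

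**Index Terms.** Decentralized optimization, coupled constraints, dual² approach, canonical correlation, commute time, lower bounds.

## I. Introduction

We consider the problem

$$\min_{x_i\in\mathbb R^{d_i}}\ P(\mathbf x)=\sum_{i=1}^n\psi_i(x_i)+h\Big(\sum_{i=1}^nA_ix_i\Big),\qquad \psi_i=f_i+g_i, \tag{P1}$$

on a connected undirected graph $\mathcal G=(\mathcal I,\mathcal E)$ with $n\ge2$ agents and diameter $D$. Only agent $i$ knows the convex functions $f_i,g_i$ and the matrix $A_i\in\mathbb R^{p\times d_i}$, while every agent knows $h$. In vertical federated learning, $A_i$ is a block of features, $\psi_i$ is a regularizer and $h$ is the loss.

Li and Lau [1] solve (P1) by dualizing twice and applying Nesterov's method to the resulting *dual² function*. For smooth and strongly convex $h$, their communication bound grows with $\kappa_{pd}=nL_h\max_i\|A_i\|^2/\mu_f$, where $\mu_f$ is the strong convexity constant of the $f_i$. It therefore diverges as the regularization vanishes. However, when their augmentation parameter $\rho$ is zero, each agent minimizes over its own variable without communicating. This suggests the following question.

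*Do the private costs matter for communication at all? If only the angles between the agents' column spaces are controlled, how many rounds does a given network need?*

**Table I.** Communication rounds, without the logarithmic accuracy factor.

| Method | Private costs | Rounds |
|---|---|---|
| DCPA [2], NPGA [3], as evaluated in [1] | $f_i$ smooth and strongly convex | $\max(\kappa_f,\kappa_{pd}\kappa_C)$ |
| iD2A, MiD2A with $\rho=0$ [1] | same | $\sqrt{\max(\kappa_{pd},\kappa_h)\kappa_C}$ |
| Yarmoshik et al. [4] | same, and $g_i=0$ | $\sqrt{\kappa_f\kappa_A\kappa_C}$ |
| **Theorem 2** | convex | $\sqrt{\kappa_h\chi\tau_{\mathcal G}}$ |
| **Theorem 3** | convex | $D\chi\sqrt{\kappa_h}$ |
| **Lower bound**, every graph, $\chi\gtrsim n$ | zero | $\sqrt{\kappa_h\chi\tau_{\mathcal G}/\log n}$ |

Here $\kappa_f,\kappa_A,\kappa_C$ are condition numbers of the costs, the constraint matrices and the gossip matrix. In [4], $h$ is treated as part of one agent's cost.

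### A. Related Works

Two lines of research are relevant.

1. **Rates based on the conditioning of the costs.** These include [1]–[4] and COLA [7]. The method of [4] is optimal for its parameters on a worst-case graph, in the sense of Scaman et al. [6], and [5] treats mixed affine constraints. For merely convex costs, [8] gives sublinear rates that depend on $\|A\|$.
2. **Rates based on angles.** The angle between two subspaces determines the rate of alternating projections [9], and near dependence between blocks is known to slow backfitting [10]. CoCoA [11] controls parallel block updates through a separability constant, but forms a global sum at every step.

Effective resistances appear in the rates of asynchronous dual methods [12], and their optimization over edge weights is studied in [13]. To our knowledge, the communication complexity of (P1) in terms of canonical correlations has not been studied.

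We borrow several ideas. Algorithm 1 is iD2A [1] with weights and a new momentum parameter. The Jensen bound (4) is used in [7]. Lemma 3 uses the little Grothendieck inequality, and Lemma 4 uses Pietsch's separation argument; see [14] for both. The lower bound follows the zero-chain principle of [4], [6], [15], with a new family of instances.

### B. Our Contributions

1. **A rate independent of the private costs.** The dual² function is strongly convex with a modulus determined by $h$, the correlation and the commute time (Theorem 1). The $\psi_i$ need be neither smooth nor strongly convex, and the singular values of the $A_i$ play no role.
2. **A lower bound on every graph.** We turn optimal transport potentials of random demands into hard least-squares problems (Theorem 4). This gives the tight complexities in Table II.
3. **A separation from server-based methods.** For $\chi\gtrsim n$, emulating a server loses a factor $\Omega(\sqrt D)$ on every graph. With $\rho=0$, iD2A and MiD2A have the same communication bound in [1], but on a ring their complexities in our setting differ by a factor $\Omega(\sqrt n)$ (Corollary 1).

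Section II collects known results, and Section III develops the algorithm. Sections IV and V give the upper and lower bounds, and Section VI concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notations

Norms are Euclidean or spectral, $e_i$ is a coordinate vector, and $C^+$ is the pseudoinverse of $C$. We write $\mathbf x=(x_1,\dots,x_n)$ and $\mathbf C=C\otimes I_p$. For $T\subseteq\mathcal I$, let $A_T\mathbf x=\sum_{i\in T}A_ix_i$, and put $A=A_{\mathcal I}$. For $\varphi:\mathcal I\to\mathbb R$, the increment along an arbitrarily oriented edge $e$ is $\nabla_e\varphi$, and $\operatorname{Lip}\varphi=\max_e|\nabla_e\varphi|$.

### B. Acceleration, Commute Times and Matchings

**Lemma 1** ([16, Theorem 10.42]). *On a Euclidean space, let $\Phi$ be the sum of a closed proper convex function and a $\mu$-strongly convex, $L$-smooth function, and put $\kappa=L/\mu$. The accelerated proximal gradient method with stepsize $1/L$ and momentum $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ satisfies*

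$$\Phi(u^k)-\Phi(u^*)\le(1-\kappa^{-1/2})^k\Big(\Phi(u^0)-\Phi(u^*)+\frac\mu2\|u^0-u^*\|^2\Big).$$

A *gossip matrix* is a symmetric positive semidefinite matrix $C$ with null space $\operatorname{Span}(\mathbf 1)$ whose off-diagonal entries vanish outside $\mathcal E$. Define

$$\tau(C)=\max_{i,j}\,(e_i-e_j)^\top C^+(e_i-e_j).$$

Suppose that $C$ is the Laplacian of edge weights $c_e\ge0$ with $\sum_ec_e=1/2$. Then $\tau(C)$ is the largest expected commute time between two vertices for the corresponding random walk [17]. We denote by $\tau_{\mathcal G}$ its minimum over all such weights whose support connects $\mathcal I$.

Uniform weights on a breadth-first tree give $\tau_{\mathcal G}\le4nD$. Uniform weights on all edges give the following standard bounds [17], [18]:

- $O(n^2)$ on paths and rings;
- $O(n\log n)$ on square grids;
- $O(n)$ on complete graphs, bounded-degree expanders and cubic grids of fixed dimension at least three.

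We also use the Ajtai–Komlós–Tusnády theorem [19]. It states that the shortest perfect matching between two independent samples of $n$ uniform points in the unit square has expected length $\Theta(\sqrt{n\log n})$.

## III. Algorithm Development

### A. Basic Assumptions

**Assumption 1.** The function $h$ is $\mu_h$-strongly convex and $L_h$-smooth, with $\mu_h>0$ and $\kappa_h=L_h/\mu_h$. Each $\psi_i$ is closed, proper and $\mu_i$-strongly convex, where $\mu_i\ge0$. If $\mu_i=0$, then $A_i$ has full column rank.

Define the quadratic forms

$$q(\mathbf x)=\|A\mathbf x\|^2+\sum_i\frac{\mu_i}{\mu_h}\|x_i\|^2,\qquad q_0(\mathbf x)=\sum_i\Big(\|A_ix_i\|^2+\frac{\mu_i}{\mu_h}\|x_i\|^2\Big).$$

**Assumption 2.** There is $\chi\ge1$ such that

$$\|A_T\mathbf x\|^2\le\chi\,q(\mathbf x)\quad\text{for all }\mathbf x\text{ and all }T\subseteq\mathcal I. \tag{1}$$

Let $\varrho_T$ be the largest value of $\langle u,v\rangle$ over $u\in\operatorname{Range}A_T$ and $v\in\operatorname{Range}A_{\mathcal I\setminus T}$ with norms at most one. This is the first canonical correlation between the two groups. Put $\varrho=\max_T\varrho_T$.

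**Lemma 2.**

1. *If $\varrho<1$, then (1) holds with $\chi=1/(1-\varrho^2)$. If all $\mu_i=0$, then (1) for a given $T$ is equivalent to $\chi(1-\varrho_T^2)\ge1$.*
2. *If all $\mu_i>0$, then (1) holds with $\chi=\max(1,\mu_h\|\sum_iA_iA_i^\top/\mu_i\|)$.*

*Proof.* See Appendix A.

The first part covers every problem with linearly independent features. The second shows that the assumptions also cover Case 1 of [1], with $\kappa_h\chi\le\max(\kappa_h,\kappa_{pd})$. The next lemma passes from groups of agents to vector-valued weights, with no loss that depends on $n$.

**Lemma 3.** *Under Assumptions 1 and 2:*

1. *$q_0\le5\chi q$ and $q\le5\chi q_0$.*
2. *If $a_1,\dots,a_n$ are vectors with $\|a_i\|^2\le\tau$, then $\|\sum_ia_i\otimes A_ix_i\|^2\le2\pi\chi\tau\,q(\mathbf x)$.*

*Proof.* See Appendix A.

Thus $q$ is positive definite. Since $P-\frac{\mu_h}2q$ is convex, (P1) has a unique solution $\mathbf x^*$, and

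$$\tfrac{\mu_h}2\,q(\mathbf x-\mathbf x^*)\le P(\mathbf x)-P(\mathbf x^*). \tag{2}$$

We call $\mathbf x$ an *$\epsilon$-solution* if $q(\mathbf x-\mathbf x^*)\le\epsilon\,q(\mathbf x^*)$.

### B. The Weighted Dual² Function

Fix a gossip matrix $C$ and shares $m_i>0$ such that

$$\sum_im_i=1,\qquad C\preceq2\operatorname{diag}(m_1,\dots,m_n). \tag{3}$$

For the Laplacians of Section II-B we may take $m_i=C_{ii}$. With $\mathbf z=\sqrt{\mathbf C}\mathbf y$, define

$$\mathcal L(\mathbf x,\mathbf y)=\sum_i\Big[\psi_i(x_i)+m_ih\Big(\frac{A_ix_i-z_i}{m_i}\Big)\Big],\qquad F(\mathbf y)=\min_{\mathbf x}\mathcal L(\mathbf x,\mathbf y).$$

For $m_i=1/n$, this is the dual² function of [1] with $\rho=0$. The $i$-th summand is strongly convex in $x_i$, and we denote its minimizer by $x_i(z_i)$. Since $\sum_iz_i=0$, Jensen's inequality gives

$$\mathcal L(\mathbf x,\mathbf y)\ge P(\mathbf x),\quad\text{with equality if }z_i=A_ix_i-m_iA\mathbf x\text{ for all }i. \tag{4}$$

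Every $\mathbf z$ with $\sum_iz_i=0$ lies in $\operatorname{Range}\sqrt{\mathbf C}$, so $\min F=P(\mathbf x^*)$.

### C. The Algorithm

**Algorithm 1** (weighted iD2A with $\rho=0$). Set $\kappa_F=26\kappa_h\chi\tau(C)$, $\beta=\frac{\sqrt{\kappa_F}-1}{\sqrt{\kappa_F}+1}$ and $z_i^0=w_i^0=0$. For $k=0,\dots,K-1$, agent $i$ does the following.

1. Compute $\lambda_i^{k+1}=\nabla h\big((A_ix_i(z_i^k)-z_i^k)/m_i\big)$ and send it to the neighbors.
2. Set $w_i^{k+1}=z_i^k+\frac1{2L_h}\sum_jC_{ij}\lambda_j^{k+1}$.
3. Set $z_i^{k+1}=w_i^{k+1}+\beta(w_i^{k+1}-w_i^k)$.

The output is $x_i^K=x_i(w_i^K)$. Each iteration takes one round, in which every agent sends one vector of $\mathbb R^p$.

## IV. Convergence Analysis: Upper Bounds

**Theorem 1.** *Let Assumptions 1 and 2 and condition (3) hold. Then $F$ is $2L_h$-smooth, and it is strongly convex on $\operatorname{Range}\sqrt{\mathbf C}$ with modulus*

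$$\mu_F=\frac{\mu_h}{13\,\chi\,\tau(C)}.$$

*Proof.* See Appendix B.

**Theorem 2.** *Under the same conditions, Algorithm 1 satisfies*

$$q(\mathbf x^K-\mathbf x^*)\le2\kappa_F\,(1-\kappa_F^{-1/2})^K\,q(\mathbf x^*).$$

*With optimal edge weights, it finds an $\epsilon$-solution in $\lceil\sqrt{26\kappa_h\chi\tau_{\mathcal G}}\,\log(52\kappa_h\chi\tau_{\mathcal G}/\epsilon)\rceil$ rounds.*

*Proof.* See Appendix C.

**Remark 1.** The local minimizations inside the loop need not be exact. By [20, Proposition 4], errors in $\nabla F$ of size $O(k^{-2}(1-\kappa_F^{-1/2})^{k/2})$ preserve the linear rate. Improving a local solution costs no communication.

When $\chi$ is small and the network is well connected, accelerated parallel block minimization can be faster. The next result is a direct consequence of Lemmas 1 and 3.

**Theorem 3.** *Under Assumptions 1 and 2, the accelerated proximal gradient method in the norm $\sqrt{q_0}$ finds an $\epsilon$-solution in $2D\lceil5\chi\sqrt{\kappa_h}\log(25\chi^2\kappa_h/\epsilon)\rceil$ rounds.*

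*Proof.* See Appendix C.

## V. Lower Bounds and Overall Complexities

### A. Span Algorithms

We extend the model of [4] by allowing exact local minimization. Agent $i$ stores subspaces $\mathcal X_i\subseteq\mathbb R^{d_i}$ and $\mathcal Y_i\subseteq\mathbb R^p$, both initially zero. Given $x'\in\mathcal X_i$ and $y,y'\in\mathcal Y_i$, it may add the following vectors, as often as it likes and at no cost:

- $A_ix'$ and $A_i^\top y$;
- gradients and proximal points of $f_i,g_i$ at $x'$, and of $h,h^*$ at $y$;
- the minimizer, when unique, of $\psi_i(x)+t_1h(t_2A_ix+y)+t_3\|A_ix-y'\|^2+t_4\|x-x'\|^2$, for any $t_1,\dots,t_4\ge0$.

In one round, each agent adds its neighbors' spaces $\mathcal Y_j$ to $\mathcal Y_i$. The output of agent $i$ must lie in $\mathcal X_i$. The number of vectors sent is unlimited, and both of our algorithms belong to this class.

Let $\mathcal N(\epsilon)$ be the least number of rounds in which a span algorithm on $\mathcal G$ finds an $\epsilon$-solution of every instance with given constants $\chi$ and $\kappa_h$.

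### B. A Lower Bound From Optimal Transport

Fix a root $o\in\mathcal I$ and a set $S\subseteq\mathcal I\setminus\{o\}$. For $\zeta\in\mathbb R^S$, let

$$\|\zeta\|_{\rm tr}=\max\Big\{\sum_{i\in S}\zeta_i\varphi(i):\ \varphi(o)=0,\ \operatorname{Lip}\varphi\le1\Big\}.$$

This is the least cost of routing the signed demands $\zeta$ when the root absorbs the imbalance. Define

$$\omega_J=\sup\ \mathbb E\|\zeta\|_{\rm tr}^2 .$$

The supremum is over all roots, all sets with $|S|\le J$, and all finitely supported random vectors $\zeta$ for which $\mathbb E\zeta\zeta^\top$ is diagonal with trace one. We write $\omega_{\mathcal G}=\omega_{n-1}$.

**Theorem 4.** *Let $\mathcal G$ be any connected graph. Let $\kappa_h\ge1$, $\chi\ge256$ and $J=\lfloor\chi/16\rfloor$. For every $k\ge0$ there is a weighted least-squares instance with $f_i=g_i=0$, satisfying Assumptions 1 and 2, on which the output of every $k$-round span algorithm obeys*

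$$q(\mathbf x-\mathbf x^*)\ge\frac1{10\chi^2}\exp\Big(-\frac{12k}{\sqrt{\kappa_h\chi\,\omega_J}}\Big)\,q(\mathbf x^*)>0.$$

*Proof.* See Appendix D.

The next lemma compares the transport constant with the commute time.

**Lemma 4.**

1. *$\omega_J\ge\max\big(D^2,\frac14\min(J,n-1)\big)$ for $J\ge1$.*
2. *$2\omega_{\mathcal G}\le\tau_{\mathcal G}\le64\,\omega_{\mathcal G}\log n$ on every graph.*
3. *$\tau_{\mathcal G}\le24\,\omega_{\mathcal G}$ on every tree.*
4. *$\omega_{\mathcal G}=\Omega(n\log n)$ on the square grid.*

*Proof.* See Appendix E.

### C. Overall Complexities

**Theorem 5.** *Let $\chi\ge256$ and $\epsilon\le(n\chi\kappa_h)^{-4}$. There are absolute constants $c_1,c_2>0$ such that, on every graph with $n\le\chi/16$,*

$$c_1\sqrt{\frac{\kappa_h\chi\tau_{\mathcal G}}{\log n}}\,\log\frac1\epsilon\ \le\ \mathcal N(\epsilon)\ \le\ c_2\sqrt{\kappa_h\chi\tau_{\mathcal G}}\,\log\frac1\epsilon .$$

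*For the networks in Table II, $\mathcal N(\epsilon)$ has exactly the order shown.*

*Proof.* The restriction on $\epsilon$ and the bound $\tau_{\mathcal G}\le4n^2$ make all logarithms arising from Theorems 2–4 comparable to $\log(1/\epsilon)$. If $\chi\ge16n$, then $\omega_J=\omega_{\mathcal G}$, so the displayed bounds follow from Theorems 2 and 4 and Lemma 4(2).

The upper bounds in the table follow from Theorem 2 and Section II-B, together with Theorem 3 for the complete graph. The lower bounds follow from Theorem 4, using Lemma 4(3) for trees, Lemma 4(4) for the square grid, and Lemma 4(1) otherwise. ∎

**Table II.** Rounds divided by $\sqrt{\kappa_h\chi}\log(1/\epsilon)$, for $\chi\ge256$. Constants may depend on the grid dimension and on the expander family.

| Network | Further condition | Optimal order | Server emulation, at least |
|---|---|---|---|
| Complete graph | none | $\sqrt{\min(\chi,n)}$ | $\sqrt{\min(\chi,n)}$ |
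| Path or ring | none | $n$ | $n\sqrt{\min(\chi,n)}$ |
| Square grid | $\chi\ge16n$ | $\sqrt{n\log n}$ | $n$ |
| Grid of dimension $\delta\ge3$ | $\chi\ge16n$ | $\sqrt n$ | $n^{1/2+1/\delta}$ |
| Bounded-degree expander | $\chi\ge16n$ | $\sqrt n$ | $\sqrt n\log n$ |
| Any tree | $\chi\ge16n$ | $\sqrt{\tau_{\mathcal G}}$ | $D\sqrt n$ |

The first row shows that acceleration in $\chi$ disappears when there are many agents. Two agents need order $\sqrt\chi$ rounds per digit of accuracy, whereas $n\ge\chi$ fully connected agents need order $\chi$.

A *server emulation* runs a span algorithm designed for the complete graph. It implements each round by an exchange across all of $\mathcal G$ that ends before the next one begins, and each exchange takes at least $D$ rounds.

**Corollary 1.** *For $\chi$ and $\epsilon$ as in Theorem 5, every server emulation needs $\Omega(D\sqrt{\kappa_h\chi\min(\chi,n)}\log(1/\epsilon))$ rounds in the worst case. If $\chi\ge16n$, this exceeds the cost of Algorithm 1 with optimal weights by a factor $\Omega(\sqrt D)$. In the same regime, on a ring with its Laplacian, MiD2A with $\rho=0$ is slower than Algorithm 1 in the worst case by a factor $\Omega(\sqrt n)$, whatever its stepsize and momentum.*

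*Proof.* Apply Theorem 4 and Lemma 4(1) to the complete graph, and use $\tau_{\mathcal G}\le4nD$. An outer iteration of MiD2A with $\rho=0$ is one round of a span algorithm on the complete graph. On the ring it costs $\lfloor\sqrt{\kappa_C}\rfloor=\Theta(n)$ rounds. ∎

## VI. Conclusions

For a well-conditioned public function, the communication needed to solve (P1) can be bounded without reference to the private costs. For strongly correlated agents, the network enters through its commute time, and the dual² method is optimal up to a factor $O(\sqrt{\log n})$ on every graph.

We do not know whether this factor can always be removed, and we have not determined the complexity on general graphs when $\chi<16n$. Our lower bounds concern span algorithms, and we have not counted local computation.

## Appendix A. Proofs of Lemmas 2 and 3

*Lemma 2.* Let $\Pi$ be the orthogonal projection onto $\operatorname{Range}A_{\mathcal I\setminus T}$. For $u\in\operatorname{Range}A_T$,

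$$\min_{v\in\operatorname{Range}\Pi}\|u+v\|^2=\|u\|^2-\|\Pi u\|^2\ge(1-\varrho_T^2)\|u\|^2.$$

Equality holds for some nonzero $u$ unless $A_T=0$, in which case the claim is trivial. This proves the first part. The second follows from $\|A_T\mathbf x\|^2\le\|\sum_iA_iA_i^\top/\mu_i\|\sum_i\mu_i\|x_i\|^2$. ∎

*Lemma 3.* Put $u_i=A_ix_i$. For every $s\in[-1,1]^n$,

$$\Big\|\sum_is_iu_i\Big\|^2\le4\chi\,q(\mathbf x). \tag{5}$$

Indeed, the left side is convex in $s$. At a vertex of the cube it equals $\|A_T\mathbf x-A_{\mathcal I\setminus T}\mathbf x\|^2$ for some $T$, and (1) applies.

Averaging (5) over independent uniform signs gives $\sum_i\|u_i\|^2\le4\chi q(\mathbf x)$, so $q_0\le5\chi q$. Applying (5) to the point $(s_ix_i)_i$ with the same signs gives $\|A\mathbf x\|^2\le4\chi\,q((s_ix_i)_i)$. The average of the right side is $4\chi q_0(\mathbf x)$, so $q\le5\chi q_0$.

For the second part, let $\xi$ be a standard Gaussian vector and put $s_i=\tau^{-1/2}\|a_i\|\operatorname{sign}\langle\xi,a_i\rangle$. Then $|s_i|\le1$ and $\mathbb E[s_i\xi]=\sqrt{2/(\pi\tau)}\,a_i$. The coordinates $\xi_l$ are orthonormal in $L^2$, so (5) and Bessel's inequality give

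$$4\chi q(\mathbf x)\ge\mathbb E\Big\|\sum_is_iu_i\Big\|^2\ge\sum_l\Big\|\sum_i\mathbb E[s_i\xi_l]\,u_i\Big\|^2=\frac2{\pi\tau}\Big\|\sum_ia_i\otimes u_i\Big\|^2.\qquad∎$$

## Appendix B. Proof of Theorem 1

The function $F$ is finite, and it is convex because $\mathcal L$ is jointly convex. Fix $\mathbf y$, put $x_i=x_i(z_i)$, and let $\lambda_i=\nabla h((A_ix_i-z_i)/m_i)$. The smoothness of $h$ gives

$$F(\mathbf y')\le\mathcal L(\mathbf x,\mathbf y')\le F(\mathbf y)-\langle\boldsymbol\lambda,\mathbf z'-\mathbf z\rangle+\frac{L_h}2\sum_i\frac{\|z_i'-z_i\|^2}{m_i}.$$

By (3), the last term is at most $L_h\|\mathbf y'-\mathbf y\|^2$. Hence $F$ is $2L_h$-smooth, with $\nabla F(\mathbf y)=-\sqrt{\mathbf C}\boldsymbol\lambda$.

Now let $\mathbf x$ be arbitrary and let $\mathbf y\in\operatorname{Range}\sqrt{\mathbf C}$. Put $r_i=A_ix_i-z_i$ and

$$Q(\mathbf x,\mathbf y)=\sum_i\frac{\|r_i\|^2}{m_i}+\sum_i\frac{\mu_i}{\mu_h}\|x_i\|^2.$$

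By Assumption 1, $\mathcal L-\frac{\mu_h}2Q$ is jointly convex. Since $\sum_iz_i=0$ and $\sum_im_i=1$,

$$\|A\mathbf x\|\le\sum_i\|r_i\|\le\Big(\sum_i\frac{\|r_i\|^2}{m_i}\Big)^{1/2}.$$

In particular, $q(\mathbf x)\le Q$ and $\sum_i\|r_i\|\le\sqrt Q$.

Write $\tau=\tau(C)$ and $a_i=(\sqrt C)^+(e_i-e_1)$, so that $\|a_i\|^2\le\tau$. Using $\sum_iz_i=0$ again,

$$\mathbf y=(\sqrt{\mathbf C})^+\mathbf z=\sum_ia_i\otimes z_i=\sum_ia_i\otimes A_ix_i-\sum_ia_i\otimes r_i.$$

We bound the first sum by Lemma 3(2) and the second by the triangle inequality. This yields

$$\|\mathbf y\|^2\le(\sqrt{2\pi\chi}+1)^2\,\tau\,Q\le13\chi\tau\,Q(\mathbf x,\mathbf y). \tag{6}$$

So the quadratic form $\mu_hQ-\mu_F\|\mathbf y\|^2$ is nonnegative, and therefore convex, for $\mathbf y\in\operatorname{Range}\sqrt{\mathbf C}$. It follows that $\mathcal L-\frac{\mu_F}2\|\mathbf y\|^2$ is jointly convex there. Minimizing over $\mathbf x$ preserves convexity. ∎

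## Appendix C. Proofs of Theorems 2 and 3

*Theorem 2.* Apply the method of Lemma 1 to $F$ on $\operatorname{Range}\sqrt{\mathbf C}$, starting at $\mathbf y^0=0$. Multiplying its iterates by $\sqrt{\mathbf C}$ gives Algorithm 1, with $\mathbf w^k=\sqrt{\mathbf C}\mathbf y^k$.

By (4), the minimizer $\mathbf y^*$ corresponds to $z_i^*=A_ix_i^*-m_iA\mathbf x^*$. Hence $Q(\mathbf x^*,\mathbf y^*)=q(\mathbf x^*)$. By smoothness and (6),

$$F(0)-F(\mathbf y^*)+\frac{\mu_F}2\|\mathbf y^*\|^2\le2L_h\|\mathbf y^*\|^2\le\mu_h\kappa_F\,q(\mathbf x^*).$$

Also $P(\mathbf x^K)\le F(\mathbf y^K)$ by (4). Lemma 1 and (2) complete the proof. ∎

*Theorem 3.* Take $h(A\mathbf x)+\sum_i\frac{\mu_i}2\|x_i\|^2$ as the smooth part of $P$. Its Bregman divergence lies between $\frac{\mu_h}2q$ and $\frac{L_h}2q$. By Lemma 3(1), in the norm $\sqrt{q_0}$ it is $\mu_h/(5\chi)$-strongly convex and $L$-smooth with $L=5\chi L_h$.

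The rest of $P$ is convex. Both it and $q_0$ are separable across agents, so an iteration needs only the global sum $A\mathbf x$. This takes at most $2D$ rounds on a breadth-first tree.

One proximal gradient step from zero needs no communication, and gives a point $\mathbf x^0$ with

$$P(\mathbf x^0)-P(\mathbf x^*)+\frac L2q_0(\mathbf x^0-\mathbf x^*)\le\frac L2q_0(\mathbf x^*)\le\frac{25}2\chi^2L_h\,q(\mathbf x^*).$$

Now apply Lemma 1 with $\kappa=25\chi^2\kappa_h$, followed by (2). ∎

## Appendix D. Proof of Theorem 4

**Step 1: the instance.** Choose $o$, $S$ and $\zeta$ admissible for $\omega_J$ such that

$$\omega:=\mathbb E\|\zeta\|_{\rm tr}^2\ge\max(D^2,\omega_J/2).$$

This is possible because a single random sign at distance $D$ from the root attains $D^2$. After deleting coordinates that vanish identically, we have $\sigma_i^2=\mathbb E\zeta_i^2>0$ and $\sum_i\sigma_i^2=1$.

Let $\zeta$ take the value $\zeta^u$ with probability $p_u$, and let the potential $\varphi_u$ attain $\|\zeta^u\|_{\rm tr}$. We may take $\varphi_u$ integer-valued: for $\xi$ uniform on $[0,1)$, the function $\lfloor\varphi_u+\xi\rfloor$ is feasible and has mean $\varphi_u$. After multiplying $\zeta$ by an independent sign, we may also assume that the outcomes come in equally likely pairs $\pm(\zeta^u,\varphi_u)$. The numbers $\alpha_{ui}=\sqrt{p_u}\,\zeta_i^u/\sigma_i$ satisfy

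$$\sum_u\alpha_{ui}\alpha_{uj}=\delta_{ij}. \tag{7}$$

Set $K=D+k$, $N=4K$, $\eta^2=4/\chi$ and $\ell_i=\operatorname{dist}(i,o)$. Let $Z$ be the cyclic shift $(Zx)(t)=x(t+1)$ on sequences indexed by $\mathbb Z_N$. Each agent $i\ne o$ owns one sequence $x_i$. The root owns one sequence $x_i'$ for every $i\in S$. The vector $A\mathbf x$ consists of the following blocks of $N$ rows:

- **Type I:** $\sum_{i\in S}\alpha_{ui}(Z^{\varphi_u(i)}x_i-x_i')$, for every outcome $u$.
- **Type II:** $(2\ell_i+1)^{-1/2}(Z^rx_i-x_i')$, for every $i\in S$ and every integer $|r|\le\ell_i$.
- **Type III:** $\eta$ times each individual sequence.

Take $f_i=g_i=0$ and

$$h(y)=\frac{\kappa_h}2\big(\|y_{\rm I}\|^2+\|y_{\rm II}\|^2\big)+\frac12\|y_{\rm III}-b\|^2,$$

where $b$ is chosen in Step 4. Assumption 1 holds with $\mu_h=1$, $L_h=\kappa_h$ and $\mu_i=0$.

**Step 2: the correlation bound.** Put $E_i=\frac1{2\ell_i+1}\sum_{|r|\le\ell_i}\|Z^rx_i-x_i'\|^2$. For $0\le s\le\ell_i$ and $-\ell_i\le r\le0$,

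$$\|Z^sx_i-x_i\|^2=\|Z^{r+s}x_i-Z^rx_i\|^2\le2\|Z^{r+s}x_i-x_i'\|^2+2\|Z^rx_i-x_i'\|^2.$$

Averaging over $r$ gives $\|Z^sx_i-x_i\|^2\le8E_i$. The same bound holds for $-s$, since $Z$ is orthogonal.

Let $T$ be a group with $o\notin T$. In the type I rows of $A_T\mathbf x$, write $Z^{\varphi_u(i)}x_i=x_i+(Z^{\varphi_u(i)}x_i-x_i)$, and note that $|\varphi_u(i)|\le\ell_i$. By (7) and the Cauchy–Schwarz inequality, these rows have total squared norm at most $2\|\mathbf x\|^2+16J\sum_iE_i$. The other rows contribute at most $(1+\eta^2)\|\mathbf x\|^2$. Hence

$$\|A_T\mathbf x\|^2\le4\|\mathbf x\|^2+16J\sum_iE_i\le\chi\Big(\eta^2\|\mathbf x\|^2+\sum_iE_i\Big)\le\chi\|A\mathbf x\|^2.$$

Since $\varrho_T=\varrho_{\mathcal I\setminus T}$, Lemma 2(1) gives (1) for the groups containing $o$ as well. Thus Assumption 2 holds.

By (7), $q_0(\mathbf x)\le(2+\eta^2)\|\mathbf x\|^2$. Together with Lemma 3(1) and the type III rows, this gives

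$$\frac4\chi\|\mathbf x\|^2\le q(\mathbf x)\le12\chi\|\mathbf x\|^2. \tag{8}$$

**Step 3: a slowly decaying mode.** Every block has the form $\sum_l\theta_lZ^{\varphi_l}x^{(l)}$. Here $x^{(l)}$ runs over the sequences, and $\varphi_l$ is the value, at the owner of $x^{(l)}$, of an integer potential $\varphi$ with $\operatorname{Lip}\varphi\le1$. The potential is $\varphi_u$ for type I, $\operatorname{sign}(r)\min(|r|,\operatorname{dist}(\cdot,o))$ for type II, and zero for type III.

Index the $2|S|$ sequences $x_i,x_i'$ with $i\in S$ by $l$, and define

$$G(\gamma)_{ll'}=\sum_{\text{blocks of types I, II}}\theta_l\theta_{l'}\,e^{\gamma(\varphi_l-\varphi_{l'})}.$$

The pairing of the outcomes, and of $r$ with $-r$, makes $G(\gamma)$ symmetric. Also $G(0)\succeq0$.

Let $v^0$ have the entry $\sigma_i$ at both $x_i$ and $x_i'$, so that $\|v^0\|^2=2$. A type II block contributes a positive multiple of $(e^{\gamma r}-1)(e^{-\gamma r}-1)\le0$ to $\langle v^0,G(\gamma)v^0\rangle$. A type I block contributes

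$$p_u\,\langle\zeta^u,e^{\gamma\varphi_u}-1\rangle\,\langle\zeta^u,e^{-\gamma\varphi_u}-1\rangle. \tag{9}$$

Suppose that $0<\gamma D\le1/4$. Since $|\varphi_u|\le D$, the functions $e^{\pm\gamma\varphi_u}-1\mp\gamma\varphi_u$ have Lipschitz constant at most $\gamma(e^{1/4}-1)\le0.29\gamma$. They also vanish at $o$. Therefore

$$\pm\langle\zeta^u,e^{\pm\gamma\varphi_u}-1\rangle\ge0.71\,\gamma\,\|\zeta^u\|_{\rm tr},$$

and (9) is at most $-\frac12p_u\gamma^2\|\zeta^u\|_{\rm tr}^2$. Summing over the blocks gives $\langle v^0,G(\gamma)v^0\rangle\le-\gamma^2\omega/2$.

Put $\nu=\eta^2/\kappa_h$ and $\gamma_0=4/\sqrt{\kappa_h\chi\omega}$. Then $\gamma_0D\le1/4$, because $\chi\ge256$ and $\omega\ge D^2$. Moreover,

$$\langle v^0,(G(\gamma_0)+\nu I)v^0\rangle\le2\nu-\gamma_0^2\omega/2=0.$$

The smallest eigenvalue of $G(\gamma)+\nu I$ is continuous in $\gamma$ and positive at $\gamma=0$. So there are $\gamma\in(0,\gamma_0]$ and $v\ne0$ with $(G(\gamma)+\nu I)v=0$.

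**Step 4: the solution.** Define $\mathbf x^*$ by $x^{*(l)}(t)=v_le^{-\gamma t}$ for $0\le t<N$, and set the remaining sequences to zero. Let $B$ consist of the rows of types I and II, and choose

$$b=\frac{\kappa_h}\eta\,(B^\top B+\nu I)\mathbf x^*.$$

Then $\nabla P(\mathbf x^*)=\kappa_hB^\top B\mathbf x^*+\eta(\eta\mathbf x^*-b)=0$, so $\mathbf x^*$ is the solution.

The matrix $B^\top B$ involves only shifts by $\varphi_{l'}-\varphi_l$, which have size at most $D$. For $D\le t\le N-1-D$ no shift wraps around, so the entries of $(B^\top B+\nu I)\mathbf x^*$ at index $t$ are $e^{-\gamma t}(G(\gamma)+\nu I)v=0$. Thus $b$ is supported on indices in $W_0$, where

$$W_s=\{-D-s,\dots,D+s-1\}\pmod N.$$

**Step 5: propagation.** For agent $j$, give row $t$ of a block with potential $\varphi$ the *level* $t+\varphi(j)\in\mathbb Z_N$. Give entry $t$ of each of its sequences the level $t$. We claim that after $s$ rounds, all vectors of agent $j$ are supported on levels in $W_s$.

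The matrix $A_j$ connects only rows and variables of equal level. The function $h$ is separable, and $b$ is supported on levels in $W_0$ for every agent. So every local operation splits by levels, and it returns zero on any level where $b$ and its inputs vanish. In a round of communication, the level of a row differs by at most one between sender and receiver, because $\operatorname{Lip}\varphi\le1$. The claim follows by induction.

After $k$ rounds, the output therefore vanishes at the indices $K\le t<3K$. Hence

$$\|\mathbf x-\mathbf x^*\|^2\ge\|v\|^2e^{-2\gamma K}\sum_{t=0}^{2K-1}e^{-2\gamma t}\ge\frac12e^{-2\gamma K}\|\mathbf x^*\|^2.$$

By (8) and $\gamma D\le1/4$,

$$\frac{q(\mathbf x-\mathbf x^*)}{q(\mathbf x^*)}\ge\frac{e^{-1/2}}{6\chi^2}\,e^{-2\gamma_0k}\ge\frac{e^{-2\gamma_0k}}{10\chi^2}.$$

Finally, $2\gamma_0\le12/\sqrt{\kappa_h\chi\omega_J}$ because $\omega\ge\omega_J/2$. ∎

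## Appendix E. Proof of Lemma 4

Throughout, the $s_i$ are independent uniform signs.

*Part 1.* The bound $D^2$ was noted in Appendix D. For the other bound, take $|S|=\min(J,n-1)$ and $\zeta_i=s_i/\sqrt{|S|}$. The potential equal to $s_i/2$ on $S$ and zero elsewhere is feasible, so $\|\zeta\|_{\rm tr}\ge\sqrt{|S|}/2$.

*Part 2.* Let $C$ attain $\tau_{\mathcal G}$, and put $\bar\zeta=\sum_i\zeta_i(e_i-e_o)$. Every feasible potential has $\varphi^\top C\varphi\le1/2$, so $\|\zeta\|_{\rm tr}^2\le\frac12\bar\zeta^\top C^+\bar\zeta$. Since $\mathbb E\zeta\zeta^\top$ is diagonal with trace one, taking expectations gives $\omega_{\mathcal G}\le\tau_{\mathcal G}/2$.

For the converse, fix $o$ and define

$$\Lambda=\max\Big\{\sum_{i\ne o}\varphi_i(i)^2:\ \varphi_i(o)=0\text{ for all }i,\ \ \sum_{i\ne o}(\nabla_e\varphi_i)^2\le1\text{ for all }e\Big\}. \tag{10}$$

Every finite family of functions $\phi_j$ vanishing at $o$, with marked vertices $i_j$, satisfies

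$$\sum_j\phi_j(i_j)^2\le\Lambda\max_e\sum_j(\nabla_e\phi_j)^2.$$

To see this, merge the functions marked with the same vertex $i$ into one linear combination, whose coefficient vector has norm one and is proportional to $(\phi_j(i))_j$. This preserves the left side. By the Cauchy–Schwarz inequality it does not increase the right side, and (10) then applies.

As the family varies, the vectors

$$\Big(\sum_j\big[\Lambda(\nabla_e\phi_j)^2-\phi_j(i_j)^2\big]\Big)_{e\in\mathcal E}$$

therefore form a convex cone that misses the open negative orthant. A separating hyperplane gives a probability vector $\hat c$ on $\mathcal E$ such that

$$\phi(i)^2\le\Lambda\sum_e\hat c_e(\nabla_e\phi)^2\quad\text{for all }i\text{ and all }\phi\text{ with }\phi(o)=0.$$

Let $C$ be the Laplacian of the weights $\hat c/2$. Then $(\phi(i)-\phi(j))^2\le8\Lambda\,\phi^\top C\phi$ for all $\phi,i,j$. So the weights connect $\mathcal I$, and

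$$\tau_{\mathcal G}\le\tau(C)\le8\Lambda. \tag{11}$$

Let $(\varphi_i)$ attain (10). Put $\sigma_i=\varphi_i(i)/\sqrt\Lambda$, $\zeta_i=\sigma_is_i$ and $\Phi=\sum_is_i\varphi_i$. Then $\zeta$ is admissible and $\mathbb E\langle\zeta,\Phi\rangle=\sqrt\Lambda$. Since $\langle\zeta,\Phi\rangle\le\|\zeta\|_{\rm tr}\operatorname{Lip}\Phi$, we obtain

$$\Lambda\le\omega_{\mathcal G}\,\mathbb E(\operatorname{Lip}\Phi)^2.$$

Each $\nabla_e\Phi$ is a Rademacher sum of variance at most one, so $\mathbb E\exp((\nabla_e\Phi)^2/4)\le\sqrt2$. Jensen's inequality gives $\mathbb E(\operatorname{Lip}\Phi)^2\le4\log(\sqrt2\,|\mathcal E|)\le8\log n$. With (11), this proves part 2.

*Part 3.* Keep the same $\zeta$. Orient the tree away from $o$, and let $T_e$ be the set of vertices beyond the edge $e$. Then $\|\zeta\|_{\rm tr}=\sum_e|\sum_{i\in T_e}\zeta_i|$. Khintchine's inequality states that $(\mathbb EX^2)^{1/2}\le\sqrt3\,\mathbb E|X|$ for every Rademacher sum $X$. Hence

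$$\sqrt\Lambda=\sum_e\sum_{i\in T_e}\sigma_i\nabla_e\varphi_i\le\sum_e\Big(\sum_{i\in T_e}\sigma_i^2\Big)^{1/2}\le\sqrt3\,\mathbb E\|\zeta\|_{\rm tr}.$$

Thus $\Lambda\le3\omega_{\mathcal G}$, and (11) applies.

*Part 4.* Take two independent samples of $n$ uniform points in $[0,\sqrt n]^2$. By [19], their shortest matching has expected length $\Omega(n\sqrt{\log n})$.

Move each point to the center of its unit cell. This gives independent uniform grid vertices $X_j,X_j'$, and changes the length of any matching by $O(n)$. Graph distance dominates Euclidean distance. So for large $n$, Kantorovich duality and symmetrization give

$$\Omega(n\sqrt{\log n})\le\mathbb E\Big\|\sum_j(e_{X_j}-e_{X_j'})\Big\|_{\rm tr}\le2\,\mathbb E\Big\|\sum_js_je_{X_j}\Big\|_{\rm tr},$$

where the root coordinate is deleted. The vector $\zeta=(n-1)^{-1/2}\sum_js_je_{X_j}$ has second moment matrix $I_{n-1}/(n-1)$, so it is admissible. Hence $\omega_{\mathcal G}=\Omega(n\log n)$. ∎
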